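\documentclass[a4paper,UKenglish]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{Baba is You with a Hallway is Undecidable, Even if the Rules Never Change}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Baba is You with a Hallway is Undecidable}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[300]{Theory of computation~Problems, reductions and completeness}
\keywords{Baba is You, Undecidability, Halting problem}

\newcommand{\rl}[1]{\textsc{#1}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Geller's theorem that the puzzle game \textit{Baba is You} is undecidable when an unbounded hallway, two tiles tall, is attached to the level. The reduction is from the halting problem for a known universal Turing machine with fifteen states and two symbols. The tape is a row of ice that drifts down the hallway at one tile per turn. The head steps left by standing still and steps right by moving two tiles. The resulting levels are only two tiles tall, their rules never change, and the player's choices have no effect, so correctness is a single induction.
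\end{abstract}

\section{Introduction}

A game whose positions have polynomial size can be solved by exhaustive search, but a game with unbounded storage may admit no algorithm at all. Known undecidable examples include Braid~\cite{hamilton}, Recursed~\cite{recursed}, and Magic: the Gathering~\cite{magic}.

\textit{Baba is You}~\cite{teikari} is a puzzle game played on a grid, in which the behavior of each object is determined by sentences spelled out on the grid itself. For instance, \rl{ice is move} makes every ice object advance by one tile per turn. The game has finitely many kinds of object and allows at most six copies of each on a tile, so an ordinary level has finitely many states. Geller~\cite{geller} proved that the following mild extension is undecidable.

\begin{definition}[Geller~\cite{geller}]\label{def:baba}
An instance of \textsc{baba+2} is a finite rectangular level whose right side opens onto an initially empty hallway, two tiles tall and unbounded to the right. Objects behave normally in the hallway, and its upper and lower edges act as the level border. The question is whether some finite sequence of moves is guaranteed to reach the \rl{win} condition without forming a rule that begins \rl{empty is}. The game's Too Complex and Infinite Loop cutoffs are disregarded whenever the rules have a valid interpretation.
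\end{definition}

Geller reduces from the Post correspondence problem with five pairs of words~\cite{neary}. The player assembles two strings using button and duplication gadgets. A timer keeps the words from interleaving, a lock excludes the empty solution, and a final gadget allows one turn to compare the strings before the level destroys itself. These gadgets form and break rules during play, and the proof must check that the player cannot misuse them. We prove the same theorem with none of these components.

\begin{theorem}\label{thm:main}
\textsc{baba+2} is undecidable, and every recursively enumerable language reduces to it in polynomial time. This holds even for levels that are two tiles tall, whose rules never change, and in which the player's choice of moves has no effect.
\end{theorem}

The obstacle to running a Turing machine directly is that its tape is unbounded in both directions, while the hallway is unbounded in only one. We let the tape drift to the right. Nothing then needs to move left, nothing ever meets an obstruction, and each instruction of the machine becomes at most five sentences.

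Several ingredients have precedents. Geller reports earlier informal Turing machine simulations in the game. Rodriguez~\cite{rodriguez} sketched a simulation of Rule~110 on an infinite grid, driven by a cycle of changing rules; as there, we represent a bit by the presence or absence of an object. Abel and Hendrickson~\cite{abel} built a small universal counter machine in an \(8\times17\) level. Their result concerns a different extension of the game, which allows unboundedly many objects in a fixed area. Embedding a small universal Turing machine so that play is forced is the approach taken for Magic in~\cite{magic}. The drifting tape adapts the familiar shift by which one-way cellular automata simulate two-way ones (see, e.g.,~\cite{choffrut}).

Section~2 states the game mechanics and the one outside theorem that we use. Section~3 gives the reduction and its proof.

\section{Background}

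\subsection{More on \textit{Baba is You}}\label{sec:mechanics}

Each object has a type, named by a noun, and faces one of four directions. Rules are read from unbroken horizontal or vertical runs of text. Ordinary objects have only the properties that rules give them. None of the properties used here makes an object solid, so our non-text objects pass through one another and may share a tile.

Every move by the player, including waiting, causes one turn to pass. This is so even when nothing is \rl{you}, a fact also used by the timer in~\cite{geller}. For the words we need, a turn has three phases, in the following order.

\begin{enumerate}
\item \textbf{Movement.} Objects that are \rl{you}, if any, respond to the player's move. Each unobstructed object of type \(X\) advances in the direction it faces, by one tile for each copy of the rule \(X\) \rl{is move}.

\item \textbf{Transformation.} The rule \(X\) \rl{on} \(Y\) \rl{is} \(Z\) turns each \(X\) that shares a tile with a \(Y\) into a \(Z\). The rule \(X\) \rl{not on} \(Y\) \rl{is} \(Z\) does the same to each \(X\) that does not. A transformed object keeps its tile and direction, and does not transform again in that turn.

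\item \textbf{Effects.} An object that is \rl{melt} is destroyed if it shares a tile with one that is \rl{hot}. Under the rule \(X\) \rl{make} \(Y\), each \(X\) on a tile with no \(Y\) creates a \(Y\) there, facing the same way as the \(X\). If an object is both \rl{you} and \rl{win}, the level is won.
\end{enumerate}

We take these standard mechanics as given and argue from them, rather than from tests of the game's software. The order within the third phase will not matter, because at most one of its effects occurs in any turn of our levels.

\subsection{Formalizing the halting problem}

A \emph{binary Turing machine} has a finite set \(Q\) of states and a partial transition function
\[
\delta\colon Q\times\{0,1\}\to Q\times\{0,1\}\times\{-1,+1\}.
\]
Its tape cells are indexed by \(\mathbb{Z}\), and \(0\) is the blank symbol. A \emph{configuration} \((q,h,T)\) consists of the state \(q\), the head position \(h\), and the finite set \(T\) of cells that hold a \(1\). The \emph{situation} of this configuration is the pair \(c=(q,s)\), where \(s\) is the symbol in cell \(h\). If \(\delta(c)=(p,b,d)\), the machine writes \(b\) in cell \(h\), moves to cell \(h+d\), and enters state \(p\). If \(\delta(c)\) is undefined, it halts.

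\begin{definition}
Fix a binary Turing machine \(M\). An instance of \textsc{halt}\((M)\) consists of a state \(q\), a binary word \(w_1\cdots w_n\), and a position \(h\in\{1,\dots,n\}\). The question is whether \(M\) eventually halts from the configuration \((q,h,\{i:w_i=1\})\).
\end{definition}

\begin{theorem}[Neary and Woods~\cite{nw}]\label{thm:nw}
There is a binary Turing machine \(U\) with \(15\) states such that every recursively enumerable language has a polynomial-time many-one reduction to \textsc{halt}\((U)\). In particular, \textsc{halt}\((U)\) is undecidable.
\end{theorem}

For the efficiency of the input encoding, see also~\cite[Section~5]{survey}. We use nothing about how \(U\) works. Its size matters only because the game has finitely many nouns, and our reduction needs \(2|Q|+3\) of them. The bound of five pairs plays the same role in~\cite{geller}.

\section{The reduction}

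Fix a binary Turing machine \(M\) and an instance of \textsc{halt}\((M)\). Let \((q_t,h_t,T_t)\), for \(t=1,2,\dots\), be the successive configurations, starting with the given one, and let \(c_t\) be their situations. On turn \(t\), the level will display the \(t\)-th configuration shifted \(t\) columns to the right.

As an example, let \(M\) have states \(A,B\) and just two instructions, \(\delta(A,1)=(A,0,-1)\) and \(\delta(A,0)=(B,1,+1)\). Started in state \(A\) on the first letter of \(11\), it halts in its third configuration:

\begin{center}
\begin{tabular}{|c||c|c|c||c|c|}
\hline
\(t\) & \(c_t\) & \(h_t\) & \(T_t\) & column of the head & columns of the \(1\)s\\
\hline\hline
1 & \((A,1)\) & 1 & \(\{1,2\}\) & 2 & 2, 3\\
\hline
2 & \((A,0)\) & 0 & \(\{2\}\) & 2 & 4\\
\hline
3 & \((B,0)\) & 1 & \(\{0,2\}\) & 4 & 3, 5\\
\hline
\end{tabular}
\end{center}

The machine steps off the left end of its input, but the column of its head never decreases.

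\subsection{Storing the tape}

A cell holding \(1\) is represented by a right-facing ice object, and a cell holding \(0\) by the absence of ice. The tape needs two rules:
\begin{center}
\rl{ice is move}, \qquad \rl{ice is melt}.
\end{center}

\subsection{Translating instructions}

The head is a single right-facing object whose type records the current situation. Give each pair \(c=(q,s)\) its own noun, written \([c]\) or \([q,s]\), other than \rl{ice}, \rl{baba}, and \rl{flag}. For \(U\) this takes thirty nouns, which the game provides.\footnote{For example: algae, bat, bee, belt, bird, box, brick, bug, car, cat, crab, dog, door, fence, ghost, grass, hedge, keke, key, lava, moon, plank, road, rock, rubble, skull, tile, track, tree, wall.}

For each \(c=(q,s)\) with \(\delta(c)=(p,b,d)\), include the following rules.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Purpose & Rule & Included\\
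\hline\hline
write & \([c]\) \rl{make ice} & if \(s=0\) and \(b=1\)\\
      & \([c]\) \rl{is hot} & if \(s=1\) and \(b=0\)\\
\hline
move  & \([c]\) \rl{is move} \quad (two copies) & if \(d=+1\)\\
\hline
read  & \([c]\) \rl{not on ice is} \([p,0]\) & if \((p,0)\ne c\)\\
      & \([c]\) \rl{on ice is} \([p,1]\) & if \((p,1)\ne c\)\\
\hline
\end{tabular}
\end{center}

The last two conditions simply leave out rules that would turn a type into itself. For each \(c\) with \(\delta(c)\) undefined, include instead
\begin{center}
\([c]\) \rl{is you}, \qquad \([c]\) \rl{is win}.
\end{center}

In the example, if \([A,1]\) is \rl{lava} and \([A,0]\) is \rl{keke}, the first instruction becomes \rl{lava is hot} and \rl{lava not on ice is keke}.

\subsection{Constructing the level}

Two more rules create the head on the first turn:\footnote{With this start, no transformation or effect applies in the initial position. It therefore does not matter whether the game checks for them when it loads a level.}
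\begin{center}
\rl{baba is move}, \qquad \rl{baba on flag is} \([c_1]\).
\end{center}

The level has two rows, both of which continue into the hallway. Number the columns \(1,2,\dots\) from the left. In the top row, write all the rules one after another, with an empty tile between consecutive rules. These are the only sentences formed, since no other row contains text. In the bottom row, place an ice object in each column \(i\in T_1\), a baba in column \(h_1\), and a flag in column \(h_1+1\), all facing right. The width of the finite level is the larger of \(n+1\) and the length of the row of text. Figure~\ref{fig:level} shows the result for the example.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|c|c}
\hline
\rl{ice} & \rl{is} & \rl{move} & \quad & \rl{ice} & \rl{is} & \rl{melt} & \quad & \(\cdots\)\\
\hline
\textit{ice, baba} & \textit{ice, flag} & & & & & & & \(\cdots\)\\
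\hline
\end{tabular}
\caption{The left end of the example level. Text is in small capitals and other objects are in italics. The remaining rules, and then the hallway, lie to the right.}\label{fig:level}
\end{figure}

\subsection{Proof of reduction}

An object moving right along the bottom row is never obstructed, since that row contains nothing solid and has no right end. It also never touches the text.

\begin{lemma}\label{lem:inv}
Suppose that the computation has a \(t\)-th configuration. Whatever moves the player makes, the level is not won before turn \(t\). After the transformation phase of turn \(t\), the text is unchanged and the other objects are exactly
\begin{itemize}
\item the flag,
\item one object of type \([c_t]\), called the head, in column \(h_t+t\), and
\item one ice object in column \(i+t\) for each \(i\in T_t\),
\end{itemize}
all in the bottom row and facing right.
\end{lemma}

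\begin{proof}
On turn \(1\) nothing is \rl{you} during movement, and the baba and all the ice advance one column. The baba lands on the flag and becomes \([c_1]\). This proves the case \(t=1\).

Assume the claim for \(t\), and suppose that there is a next configuration, so that \(\delta(c_t)=(p,b,d)\) is defined. Then no object is \rl{you} or \rl{win}. Hence turn \(t\) does not win the level, and the player's choice on turn \(t+1\) has no effect. We follow the next three phases.

\emph{Effects of turn \(t\).} The head is on ice exactly when cell \(h_t\) holds \(1\). If the instruction changes \(0\) to \(1\), the head makes a right-facing ice object on its tile. If it changes \(1\) to \(0\), the head melts the ice on its tile. Otherwise nothing happens. In each case, the ice now occupies exactly the columns \(i+t\) with \(i\in T_{t+1}\), one object per column.

\emph{Movement of turn \(t+1\).} The ice advances to the columns \(i+(t+1)\) with \(i\in T_{t+1}\). The head advances two tiles if \(d=+1\) and none if \(d=-1\). In both cases its new column is
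\[
(h_t+t)+(1+d)=h_{t+1}+(t+1).
\]

\emph{Transformation of turn \(t+1\).} The head is therefore on ice exactly when \(h_{t+1}\in T_{t+1}\). The read rules leave it with type \([p,1]\) if it is on ice and \([p,0]\) if it is not; when the relevant rule was left out, the head has that type already. Since \(p=q_{t+1}\), this type is \([c_{t+1}]\), which proves the claim for \(t+1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction with \(M=U\). If \(U\) halts in its \(t\)-th configuration, then by Lemma~\ref{lem:inv} any \(t\) moves produce an object of type \([c_t]\). This object is \rl{you} and \rl{win}, so the level is won on that turn. If \(U\) never halts, the lemma applies to every \(t\), so no sequence of moves wins.

The level meets the conditions of Definition~\ref{def:baba}: play is deterministic, the rules never change, and the word \rl{empty} does not appear. No tile holds two objects of the same type, so the limit of six copies has no effect. The level has height \(2\) and width \(O(n)\), and can be written down in polynomial time. Thus \textsc{halt}\((U)\) reduces in polynomial time to the stated restriction of \textsc{baba+2}, and Theorem~\ref{thm:nw} completes the proof.
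\end{proof}

The solvable instances of the Post correspondence problem form a recursively enumerable language. Theorem~\ref{thm:main} therefore also recovers the polynomial-time reducibility of that problem to \textsc{baba+2}, shown for five pairs in~\cite{geller}.

\section{Conclusion}

With a hallway, \textit{Baba is You} is undecidable even when no block is ever pushed and no rule is ever rewritten. The second row is only a convenience. Since nothing moves left, the text can instead be placed at the left end of the bottom row, with all other objects shifted to start beyond it. The same proof then gives undecidability when the level and its hallway are both one tile tall. Our construction spends one noun on each state--symbol pair, and it would be interesting to know how few nouns suffice when the rules never change.

\end{document}
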